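\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\ef{\mathcal{F}}
\def\eh{\mathcal{H}}
\def\ea{\mathcal{A}}
\def\el{\mathcal{L}}
\def\ve{\varepsilon}
\newcommand\ind[1]{1_{#1}}

\begin{document}
\title{Impulse control over a long horizon: the second term of the optimal reward in a non-uniformly ergodic case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $v_T$ be the optimal reward on $[0,T]$ for impulse control of a Feller-Markov process whose laws converge in total variation at an integrable rate $h$, uniformly over compact sets of initial points. Rewards are bounded and continuous. Impulses lead to a compact set, at a cost that is continuous, bounded away from zero and possibly unbounded. With $\lambda$ the optimal average reward, we prove that $v_T-\lambda T=O\big(1+\int_0^\infty (t\wedge T)h(t)dt\big)$. This order cannot be improved for any integrable polynomial rate. If $\int_0^\infty t\,h(t)dt<\infty$, then $v_T-\lambda T$ is asymptotically almost periodic, and every almost periodic function arises in some model. Under the same moment condition $v_T-\lambda T$ converges if the uncontrolled process has no local clock, that is, no continuous function of the state that locally equals the elapsed time. When paths are continuous, this condition is also necessary for convergence to hold for all rewards, costs and target sets.
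\end{abstract}

\section{Introduction}

Consider a Feller-Markov process $(X_t)$ with c\`adl\`ag paths and infinite lifetime on a locally compact separable metric space $E$. We control it as in Palczewski and Stettner \cite{PS17}. A strategy $V=(\tau_i,\xi_i)$ consists of times $\tau_i\uparrow\infty$, possibly infinite, and targets $\xi_i$ in a compact set $U$. A shift from $y$ to $\xi$ adds the negative amount $c(y,\xi)$ to the reward.

Following Robin \cite{Robin78}, the controlled process $(Y_t)$ is assembled from uncontrolled paths $X^0,X^1,\dots$. Put $\tau_0=0$ and $\xi_0=x$. Given the history up to the $i$-th impulse, $X^i$ has law $\prob^{\xi_i}$. The time $\tau_{i+1}-\tau_i$ is a stopping time of the filtration generated by that history and $X^i$, and $\xi_{i+1}$ is known at that time. We set $Y_t=X^i_{t-\tau_i}$ on $[\tau_i,\tau_{i+1})$ and $Y_{\tau_{i+1}-}:=X^i_{\tau_{i+1}-\tau_i}$. The reward collected by time $T$ is
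\[
R_T=\int_0^T f(Y_s)ds+\sum_{i\ge1}\ind{\tau_i\le T}\,c(Y_{\tau_i-},\xi_i).
\]
We compare the long-run functional and the finite horizon value with terminal reward $g$,
\[
J(x,V)=\liminf_{T\to\infty}\frac1T\ee^x\{R_T\},\qquad v_T(x)=\sup_V\ee^x\{R_T+g(Y_T)\}.
\]

Maximisation of $J$ for Markov processes goes back to Robin \cite{Robin81}, who assumed uniform ergodicity. In \cite{PS17} this was replaced by an integrable, non-uniform rate of convergence $h$ to an invariant measure $\mu$, and unbounded costs were admitted. Under further conditions on the cost, on hitting times and on the potential of $f$, the optimal value is shown there to be a constant $\lambda$. When $\lambda>\mu(f)$ it is obtained from a Bellman equation of the form
\begin{equation}\label{bellman}
w(x)=\sup_\tau\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+Mw(X_\tau)\Big\},\qquad Mw(x)=\max_{\xi\in U}[c(x,\xi)+w(\xi)].
\end{equation}
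Stettner \cite{St22} later approached \eqref{bellman} through problems stopped on leaving large sets. More explicit solutions are known for L\'evy processes \cite{CS} and one-dimensional diffusions \cite{HSZ}.

The long-run problem serves as a substitute for the problem with a large finite horizon. One therefore expects that
\begin{equation}\label{expansion}
v_T(x)=\lambda T+w(x)+o(1),
\end{equation}
and that decisions taken far from the horizon are governed by $w$; see \cite[Section 2.3]{Lud} for a numerical use of this expectation. Results of the type \eqref{expansion}, or periodic versions of them, are known for Markov renewal programs \cite{Jewell}, finite and denumerable decision chains \cite{Lem,SF,HST}, strictly convex Hamilton-Jacobi equations \cite{Fathi} and non-degenerate controlled diffusions \cite{ABK}. We know of none for impulse control of general Markov processes. Two features of the problem stand in the way. The controller may intervene at deterministic times, so no non-lattice condition can be imposed on the intervals between decisions. The controller may also intervene before the noise has acted, so $Y$ need not inherit any mixing from $X$.

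We determine the size and the form of $v_T-\lambda T$. Of the hypotheses of \cite{PS17} on the process we keep only the Feller property and the integrable rate $h$. Put
\[
H(T)=1+\int_0^\infty(t\wedge T)h(t)dt .
\]
Then $H(T)=o(T)$, and $H$ is bounded exactly when $\int_0^\infty t\,h(t)dt<\infty$. The results are the following.
\begin{itemize}
\item On compact sets $|v_T-\lambda T|\le CH(T)$ (Theorem \ref{thm:size}). For $h(t)=(1+t)^{-\gamma}$ this gives $T^{2-\gamma}$ if $1<\gamma<2$ and $\log T$ if $\gamma=2$. Both orders are attained (Proposition \ref{prop:rate}).
\item If $H$ is bounded, then $v_T(x)=\lambda T+\Phi(T,x)+o(1)$ with $\Phi$ almost periodic in $T$ (Theorem \ref{thm:ap}). For separated costs $\Phi$ is periodic (Theorem \ref{thm:sep}). For general costs every almost periodic function occurs in some model (Proposition \ref{prop:univ}).
\item If $X$ has no local clock (Definition \ref{def:clock}), then $v_{T+s}-v_T\to\lambda s$. If moreover $H$ is bounded, then \eqref{expansion} holds (Theorem \ref{thm:main}). Strong Feller processes, and processes with transition densities, have no local clock.
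\item If $X$ has continuous paths and a local clock, then both conclusions fail for some choice of $U,f,c,g$ (Theorem \ref{thm:converse}).
\end{itemize}
For processes with jumps we do not prove a general converse. We do settle the case of real Ornstein-Uhlenbeck processes whose L\'evy noise is non-deterministic and has bounded jumps. There \eqref{expansion} holds for all data if and only if the noise has a Gaussian part or infinitely many jump sizes (Proposition \ref{prop:ou}).

Several ideas are borrowed. The bound on relative values by hitting times and the use of equicontinuity of $Mv$ come from \cite{PS17}. The passage from compact orbits of a contraction semigroup to almost periodicity is that of Dafermos and Slemrod \cite{DS}. The study of extremal limits of translates is modelled on Feller's proof of Blackwell's renewal theorem \cite[Chapter XI]{Feller}.

Section 2 contains the assumptions, a bound on return times and the finite horizon theory. Section 3 estimates $v_T-\lambda T$, Section 4 proves almost periodicity and Section 5 proves convergence. Section 6 contains the converse results.

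\section{Preliminaries}

Let $P_t$ be the semigroup of $X$, let $\el$ be its generator on $\mathcal C_0$, extended by $\el1=0$, and let $\|\nu\|_{TV}=\sup_{|\phi|\le1}|\nu(\phi)|$. Filtrations satisfy the usual conditions. The following assumptions hold throughout.
\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ denotes the continuous functions that vanish at infinity.
\item[(A2)] There are a probability measure $\mu$, a locally bounded function $K\ge1$ and a non-increasing integrable function $h:[0,\infty)\to[0,\infty)$ such that $\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t)$.
\item[(B)] The set $U$ is non-empty and compact, $f$ and $g$ are bounded and continuous, $c$ is continuous on $E\times U$ with $c\le-c_0<0$, and $g\ge Mg$.
\end{description}
The measure $\mu$ is invariant. Hence $\|P_t(x,\cdot)-\mu\|_{TV}$ is non-increasing, and monotonicity of $h$ is no restriction. We call $(U,f,c,g)$ the \emph{data}. The condition $g\ge Mg$ holds for $g=0$ and says that an impulse at the terminal time is useless. We do not need the triangle inequality $c(x,\xi)\ge c(x,\xi')+c(\xi',\xi)$ of \cite{PS17}, but all the costs in Section 6 satisfy it.

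By (A1), $X$ is strong Markov and quasi-left continuous, the map $x\mapsto\prob^x$ is weakly continuous on the Skorokhod space, and for every compact $\Gamma$ and $T>0$
\begin{equation}\label{contain}
\inf_{\Gamma'\text{ compact}}\ \sup_{x\in\Gamma}\prob^x\{X_t\notin\Gamma'\text{ for some }t\le T\}=0;
\end{equation}
see \cite[Chapter 4]{EK}. By \eqref{contain} and (A2), the laws $P_t(x,\cdot)$, $t\ge0$, $x\in\Gamma$, are tight. For uniformly bounded Borel functions $\phi_t$ and any event $A\in\ef_\infty$,
\begin{equation}\label{mixing}
\ee^x\{\ind{A}\phi_t(X_t)\}-\prob^x\{A\}\mu(\phi_t)\to0\qquad\text{as }t\to\infty.
\end{equation}
For $A\in\ef_s$ this follows from the Markov property and (A2), and for general $A$ by approximation.

Fix $z\in U$ and a compact set $B\supseteq U$ with $\mu(B)>0$. Write $K_B=\sup_BK$, $F_t=\int_0^tf(X_s)ds$ and
\[
D_t=\inf\{s\ge0:X_{t+s}\in B\},\quad D=D_0,\quad \ell(x)=\ee^x\{D\},\quad \ell_T(x)=\ee^x\{D\wedge T\}.
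\]
Constants $C$ depend only on the process and the data, and may change from line to line. Further dependence is shown by subscripts.

\begin{lemma}\label{lem:return}
There is a non-increasing function $r$ such that, for all $x$ and all $s,t,T\ge0$,
\[
\prob^x\{D_t\ge s\}\le K(x)r(s),\qquad \prob^\mu\{D\ge s\}\le r(s),\qquad \int_0^\infty(1+s\wedge T)r(s)ds\le CH(T).
\]
\end{lemma}
\begin{proof}
By invariance of $\mu$ and the strong Markov property at $D$,
\[
\mu(B)=\ee^\mu\{\ind{D\le t}P_{t-D}(X_D,B)\}\le\mu(B)\prob^\mu\{D\le t\}+K_B\ee^\mu\{\ind{D\le t}h(t-D)\}.
\]
Hence $\prob^\mu\{D>t\}\le C\ee^\mu\{\ind{D\le t}h(t-D)\}$. Integration in $t$ gives $\ee^\mu\{D\}<\infty$. Integration against $t\wedge T\le D+(t-D)\wedge T$ then gives $\int_0^\infty(t\wedge T)\prob^\mu\{D>t\}dt\le CH(T)$. Since $D_t\ge s$ implies $D_{t+s/2}\ge s/2$, assumption (A2) at time $t+s/2$ shows that we may take $r(s)=h(s/2)+\prob^\mu\{D\ge s/2\}$.
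\end{proof}

In particular $\ell\le CK$, and by Jensen's inequality, for $b\ge0$,
\begin{equation}\label{ui}
\sup_{t\ge0}\ee^x\{(\ell(X_t)-b)^+\}\le K(x)\int_b^\infty r(s)ds,\qquad \mu\big((\ell-b)^+\big)\le\int_b^\infty r(s)ds .
\end{equation}

We use the classical theorem on finite horizon stopping; see, e.g., \cite[Section 3]{PS16}, applied to the space-time process. If $\beta$ is bounded and continuous on $[0,T]\times E$, then
\[
u(t,x)=\sup_{\tau\le t}\ee^x\{F_\tau+\beta(t-\tau,X_\tau)\}
\]
is continuous, and $F_s+u(t-s,X_s)$ is a supermartingale which is a martingale until $u=\beta$ for the first time.

The same holds if $\beta$ is continuous and only bounded from above, and the payoff at $\tau=t$ is a bounded continuous function $g\ge\beta(0,\cdot)$. Indeed, put $u_0(t,x)=\ee^x\{F_t+g(X_t)\}$. Replacing $\beta$ with $\beta\vee u_0$ does not change the value. Once the non-negative supermartingale $(u-u_0)(t-s,X_s)$ vanishes it stays at zero, so the martingale property persists until $u=\beta$ or $s=t$.

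We also use the two halves of the usual verification argument. Let $u$ be bounded and continuous on $[0,T]\times E$ and let $t\le T$.
\begin{description}
\item[(V1)] If $u\ge Mu$ and all the processes $s\mapsto F_s+u(t'-s,X_s)$, $t'\le T$, are supermartingales, then $u(T,x)\ge\ee^x\{R_t+u(T-t,Y_t)\}$ for every strategy.
\item[(V2)] If, under some rule, $R_s+u(T-s,Y_s)$ is a martingale between impulses and is unchanged by each impulse, then the number of impulses in $[0,T]$ is integrable and $u(T,x)=\ee^x\{R_t+u(T-t,Y_t)\}$.
\end{description}
Both follow by optional sampling on the first $n$ pieces of the path and passage to the limit. Integrability in (V2) holds because $u$ is bounded and each impulse costs at least $c_0$.

\begin{lemma}\label{lem:dp}
The function $(t,x)\mapsto v_t(x)$ is continuous, $v_0=g$ and $v_t\ge Mv_t$. The process $Z_s=F_s+v_{T-s}(X_s)$, $s\le T$, is a supermartingale, and it is a martingale up to $\tau^T\wedge T$, where
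\[
\tau^T=\inf\{s<T:v_{T-s}(X_s)=Mv_{T-s}(X_s)\},\qquad\inf\emptyset=\infty .
\]
Let $V^T$ be the strategy that applies this stopping rule repeatedly and shifts the process according to a fixed Borel selector of maximisers in $Mv$. For $t\le T$ and every strategy,
\begin{equation}\label{dpp}
v_T(x)\ge\ee^x\{R_t+v_{T-t}(Y_t)\}.
\end{equation}
The strategy $V^T$ has an integrable number of impulses and gives equality in \eqref{dpp}.
\end{lemma}
\begin{proof}
Put $v^0=u_0$, and let $v^{n+1}$ be the stopping value with obstacle $Mv^n$ and terminal payoff $g$. By optional sampling, $v^n$ is the optimal reward with at most $n$ impulses, and it is attained. Let $b=2T\|f\|+2\|g\|$ and $m>n$. For horizons up to $T$, the number $N$ of impulses of an optimal strategy for $v^m$ satisfies $c_0\ee\{N\}\le b$. Cancelling all impulses after the $n$-th loses at most $b\,\prob\{N>n\}\le b^2/(c_0n)$. So $v^n$ converges uniformly on $[0,T]\times E$ to a continuous function $u$, which is the stopping value with obstacle $Mu$. Now (V1) and (V2) give $u=v$ and the remaining claims.
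\end{proof}

It follows from \eqref{dpp} that, with $Y$ controlled by $V^{t+s}$,
\begin{equation}\label{compare}
v_{t+s}(x)-v_{t+s'}(x)\le\ee^x\{(v_s-v_{s'})(Y_t)\},\qquad t,s,s'\ge0 .
\end{equation}
Exchanging $s$ and $s'$ gives a matching lower bound. In particular
\begin{equation}\label{rough}
\|v_{t+s}-v_t\|\le\|v_s-g\|\le2\|g\|+s\|f\| .
\end{equation}

\section{Size of the second term}

Write $\bar v_t=v_t-v_t(z)$. The set $U$ need not be recurrent, and the points of $B\setminus U$ cannot be reached by an impulse. The upper bound in the next lemma therefore needs (A2) even on $B$.

\begin{lemma}\label{lem:rel}
For all $t\ge0$ and $x\in E$ we have $|\bar v_t(x)|\le C(1+\ell_t(x))$ and $M\bar v_t(x)\le C$.
\end{lemma}
\begin{proof}
From $v_t\ge Mv_t$ we get $\bar v_t\ge c(\cdot,z)\ge-C$ on $B$ and $\bar v_t\le-c(z,\cdot)\le C$ on $U$. The latter gives $M\bar v_t\le C$. The supermartingale inequality at $D\wedge t$, together with \eqref{rough}, gives $\bar v_t\ge-C(1+\ell_t)$.

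Fix $T$ and let $A=\sup\{\bar v_t(x):t\le T,\ x\in B\}\in[0,\infty)$. The martingale identity at $\tau^t\wedge D\wedge t$ gives
\begin{equation}\label{withA}
\bar v_t\le A+C(1+\ell_t),\qquad t\le T.
\end{equation}
It remains to bound $A$ independently of $T$. Choose $L$ with $2K_Bh(L)\le1/2$. For $t\le L$ we have $\bar v_t\le C$. For $L<t\le T$ put $\phi=(\bar v_{t-L})^+$. The supermartingale inequality at $z$ gives $P_L\bar v_{t-L}(z)\le C$. By the lower bound and \eqref{ui}, it follows that $P_L\phi(z)\le C$. By \eqref{withA}, $\phi\le\phi\wedge A+C(1+\ell)$. Hence for $x\in B$
\[
P_L\phi(x)\le P_L\phi(z)+A\|P_L(x,\cdot)-P_L(z,\cdot)\|_{TV}+C\le A/2+C .
\]
The martingale identity at $\tau^t\wedge L$ gives $\bar v_t(x)\le C+P_L\phi(x)$. Thus $A\le A/2+C$.
\end{proof}

Let $N(I)$ be the number of impulses in the time interval $I$.

\begin{lemma}\label{lem:freq}
There is $n_0$ such that $\ee^x\{N(I)\}\le n_0$ under $V^T$, for all $T$, all $x$ and all closed intervals $I$ of length one.
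\end{lemma}
\begin{proof}
After an impulse at time $s$, the strategy $V^T$ proceeds as $V^{T-s}$. By conditioning on the first impulse in $I$, it suffices to treat $x\in U$ and $I=[0,1]$. Put $a=1\wedge T$ and $N=N([0,a])$. Equality in \eqref{dpp}, \eqref{rough} and Lemma \ref{lem:rel} give $c_0\ee^x\{N\}\le C+C\ee^x\{\ell(Y_a)\}$. Moreover
\[
\ell(Y_a)\le b+\sum_{i\ge0}\ind{\tau_i\le a}\big(\ell(X^i_{a-\tau_i})-b\big)^+ ,
\]
so $\ee^x\{\ell(Y_a)\}\le b+(1+\ee^x\{N\})K_B\int_b^\infty r(s)ds$ by \eqref{ui}. Since $\ee^x\{N\}<\infty$, a large choice of $b$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:tight}
Fix a compact set $\Gamma$ and $n\ge1$. Let $t\ge0$, let $x\in\Gamma$, and consider any strategy with $\ee^x\{N(I)\}\le n$ for all closed intervals $I$ of length one. Uniformly in these choices:
\begin{enumerate}
\item the laws of $Y_t$ are tight;
\item $\ee^x\{\ell_T(Y_t)\}\le C_{\Gamma,n}H(T)$ for all $T$;
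\item if $H$ is bounded, the variables $\ell(Y_t)$ are uniformly integrable.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that for measurable $\phi\ge0$
\begin{equation}\label{last}
\ee^x\{\phi(Y_t)\}\le P_t\phi(x)+(n+1)\sum_{j\ge0}\ \sup_{y\in B,\ 0\le a\le1}\ee^y\{\ind{D_a\ge j}\,\phi(X_{a+j})\}.
\end{equation}
If $Y$ avoids $B$ on $[0,t]$, there has been no impulse. This event contributes at most $P_t\phi(x)$.

Let $I_j=[t-j-1,t-j]\cap[0,t]$. Let $\sigma_{ij}$ be the first time in $I_j\cap[\tau_i,\tau_{i+1})$ at which $Y$ is in $B$, with $\sigma_{ij}=\infty$ if there is none. For each $j$, at most $1+N(I_j)$ of these times are finite. Suppose that $Y$ visits $B$ during $[0,t]$. Take the least $j$ such that it does so during $I_j$, and take $i$ with $\tau_i\le t<\tau_{i+1}$. Impulses lead into $B$, so $\tau_i\le t-j$. Either the $i$-th piece of the path starts with an impulse in $I_j$, or it covers all of $I_j$. In both cases $\sigma_{ij}<\infty$, and this piece avoids $B$ during $[t-j,t)$. Apply the strong Markov property of $X^i$ at $\sigma_{ij}-\tau_i$, with $a=t-j-\sigma_{ij}$. Summing over $i$ and $j$ gives \eqref{last}.

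Take for $\phi$ the indicator of the complement of a compact set $\Gamma'$. The $j$-th supremum in \eqref{last} is at most $K_Br(j)$, which is summable. By \eqref{contain} it tends to zero as $\Gamma'$ exhausts $E$. This proves assertion 1.

Next take $\phi(y)=\prob^y\{D\ge s\}$. The $j$-th supremum is at most $K_Br(j+s)$. Hence
\[
\ee^x\{\phi(Y_t)\}\le C_{\Gamma,n}\Big(r(s)+\int_s^\infty r(a)da\Big).
\]
Integration over $s\in[0,T]$ and Lemma \ref{lem:return} give assertion 2. If $H$ is bounded, the right-hand side is integrable on $[0,\infty)$. Its integral over $[b,\infty)$ bounds $\ee^x\{(\ell(Y_t)-b)^+\}$, which gives assertion 3.
\end{proof}

\begin{theorem}\label{thm:size}
Under (A1), (A2) and (B) there is a constant $\lambda$ such that $\sup_VJ(x,V)=\lambda$ for all $x\in E$, and for every compact $\Gamma$
\begin{equation}\label{size}
|v_{t+T}(x)-v_t(x)-\lambda T|\le C_\Gamma H(T),\qquad x\in\Gamma,\quad t,T\ge0 .
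\end{equation}
In particular $|v_T-\lambda T|\le C_\Gamma H(T)$ on $\Gamma$.
\end{theorem}
\begin{proof}
Apply \eqref{compare} with $\{s,s'\}=\{0,T\}$. Lemmas \ref{lem:rel}--\ref{lem:tight} give
\[
|v_{t+T}(z)-v_t(z)-v_T(z)|\le CH(T).
\]
By iteration, all limit points of $v_t(z)/t$ as $t\to\infty$ lie within $CH(T)/T$ of $v_T(z)/T$. Since $H(T)=o(T)$, the limit $\lambda=\lim v_t(z)/t$ exists and $|v_T(z)-\lambda T|\le CH(T)$. This proves \eqref{size} at $z$. Lemma \ref{lem:rel} extends it to $\Gamma$.

The constant $\lambda$ does not depend on $g$, so take $g=0$. Clearly $J(x,V)\le\lambda$. For $T>1$, use $V^T$ afresh on each block $[kT,(k+1)T)$. Let $y_k$ be the state at time $kT$ produced by the first $k$ blocks. Lemma \ref{lem:tight} applies with $n=2n_0$. The expected reward in the next block is therefore
\[
\ee^x\{v_T(y_k)\}\ge v_T(z)-C\big(1+\ee^x\{\ell_T(y_k)\}\big)\ge\lambda T-C_xH(T).
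\]
Completing an unfinished block adds at most $T\|f\|$ to the reward. Hence this strategy has $J\ge\lambda-C_xH(T)/T$. Let $T\to\infty$.
\end{proof}

\section{Almost periodicity when $H$ is bounded}

We first establish compactness, for which $H$ need not be bounded. The semigroup is not assumed to smooth, and the time to the first impulse may be long. We find instead a time window in which the first impulse is unlikely, and let the uncontrolled process mix there.

\begin{lemma}\label{lem:equi}
For every compact $\Gamma$, the function $(t,x)\mapsto v_t(x)$ is uniformly continuous on $[0,\infty)\times\Gamma$.
\end{lemma}
\begin{proof}
As $s\to0$, $v_s-g$ tends to zero boundedly and locally uniformly. By \eqref{compare} and tightness, $v_{t+s}(x)-v_t(x)\to0$ uniformly in $t\ge0$ and $x\in\Gamma$. It remains to prove that the functions $\bar v_t$ are equicontinuous on $\Gamma$. Fix $\ve>0$.

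\emph{Step 1.} There is $L$ such that
\begin{equation}\label{window}
\ee^x\big\{|P_Lv_t(X_s)-\mu(v_t)|\big\}\le\ve,\qquad x\in\Gamma,\quad s,t\ge0 .
\end{equation}
Here $v_t$ may be replaced with $\bar v_t$. Truncate $\bar v_t$ at $\pm C(1+b)$, with $C$ from Lemma \ref{lem:rel}. The remainder is at most $C(\ell-b)^+$ in absolute value. By \eqref{ui} it contributes at most $\ve/2$ for large $b$, whatever $L$ is. The truncated function contributes at most $C(1+b)\ee^x\{\|P_L(X_s,\cdot)-\mu\|_{TV}\}$. This is at most $\ve/2$ for large $L$, by (A2) and tightness of the laws of $X_s$.

\emph{Step 2.} For $1\le k\le n$ and $t>(n+1)L$ define
\[
u_{t,k}(x)=\sup_\tau\ee^x\big\{F_{\tau\wedge kL}+\ind{\tau\le kL}Mv_{t-\tau}(X_\tau)+\ind{\tau>kL}G_{t,k}(X_{kL})\big\},
\]
where $G_{t,k}=\int_0^LP_sf\,ds+\mu(v_{t-(k+1)L})$. Let $Z_s=F_s+v_{t-s}(X_s)$. By \eqref{window}, for $x\in\Gamma$ the expectation above differs by at most $\ve$ from
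\begin{equation}\label{modified}
\ee^x\big\{\ind{\tau\le kL}\big(F_\tau+Mv_{t-\tau}(X_\tau)\big)+\ind{\tau>kL}Z_{(k+1)L}\big\}.
\end{equation}
By the supermartingale property, \eqref{modified} is at most $v_t(x)$.

Now take $\tau=\tau^t$. One of the disjoint events $A_k=\{kL<\tau\le(k+1)L\}$ has probability at most $1/n$. For that $k$, the difference between $v_t(x)=\ee^x\{Z_{\tau\wedge(k+1)L}\}$ and \eqref{modified} is
\[
\ee^x\{\ind{A_k}(Z_\tau-Z_{(k+1)L})\}\le C\,\ee^x\big\{\ind{A_k}\big(1+L+\ell(X_{(k+1)L})\big)\big\},
\]
where we used Lemma \ref{lem:rel} and \eqref{rough}. By \eqref{ui} this is at most $\ve$ for a large $n$ that does not depend on $t$ or on $x\in\Gamma$. Thus $|v_t-\max_{k\le n}u_{t,k}|\le2\ve$ on $\Gamma$.

\emph{Step 3.} Fix $k$. The function $u_{t,k}-v_t(z)$ is a stopping value with horizon $kL$. Its obstacle is $Mv_{t-s}-v_t(z)$ at time $s$, and its terminal payoff is $G_{t,k}\vee Mv_{t-kL}-v_t(z)$. The terminal payoffs are bounded uniformly in $t$. The obstacles are uniformly bounded from above, and can be truncated from below at a fixed level without changing the value. Both families are equicontinuous. For the time variable this was shown at the start of the proof, applied to $U$. For the space variable it follows from
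\[
|Mv_t(y)-Mv_t(y')|\le\max_{\xi\in U}|c(y,\xi)-c(y',\xi)|.
\]
So every sequence of values of $t$ has a subsequence along which the payoffs converge boundedly and locally uniformly. By \eqref{contain} the stopping values, which are continuous, then converge uniformly on $\Gamma$. Hence the family $u_{t,k}-v_t(z)$ is equicontinuous on $\Gamma$.

For $t\le(n+1)L$ we use joint continuity of $v$. The whole family $(\bar v_t)$ thus lies within $2\ve$ of an equicontinuous family on $\Gamma$, and $\ve$ is arbitrary.
\end{proof}

A bounded continuous function from $\er$ to a Banach space is \emph{almost periodic} if its translates are relatively compact in the supremum norm. We use Fr\'echet's theorem \cite[Section 4.7]{ABHN}. It states that a bounded uniformly continuous function on $[0,\infty)$ with relatively compact forward translates is, in a unique way, the sum of an almost periodic function and a function vanishing at infinity.

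\begin{theorem}\label{thm:ap}
Assume (A1), (A2), (B) and $\int_0^\infty t\,h(t)dt<\infty$. There is a unique continuous function $\Phi$ on $\er\times E$ such that, for every compact $\Gamma$, the map $t\mapsto\Phi(t,\cdot)\in C(\Gamma)$ is almost periodic and
\[
\lim_{T\to\infty}\ \sup_{x\in\Gamma}|v_T(x)-\lambda T-\Phi(T,x)|=0 .
\]
\end{theorem}
\begin{proof}
Put $u_t=v_t-\lambda t$. By Theorem \ref{thm:size} and Lemma \ref{lem:rel}, $|u_t|\le C(1+\ell)$. By Lemma \ref{lem:equi}, the family $(u_t)$ is relatively compact for locally uniform convergence. Given $\Gamma$ and $\ve$, inequality \eqref{compare} and assertions 1 and 3 of Lemma \ref{lem:tight} provide a compact $\Gamma'$ with
\[
\sup_{t\ge0}\sup_\Gamma|u_{t+s}-u_{t+s'}|\le\sup_{\Gamma'}|u_s-u_{s'}|+\ve,\qquad s,s'\ge0 .
\]
So if $u_{s_n}$ converges locally uniformly, the translates $u_{s_n+\cdot}$ converge uniformly on $[0,\infty)\times\Gamma$. Fr\'echet's theorem applies in $C(\Gamma)$. By uniqueness, the almost periodic parts for different sets $\Gamma$ are consistent.
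\end{proof}

\section{Convergence when there is no local clock}

For an open set $O$, let $\sigma_O=\inf\{t\ge0:X_t\notin O\}$.

\begin{definition}\label{def:clock}
A \emph{local clock} consists of a point $x$, an open set $O\ni x$ and a continuous function $\theta:E\to\er$ such that, $\prob^x$-a.s.,
\[
\theta(X_t)=\theta(x)+t\qquad\text{for all finite }t\le\sigma_O .
\]
\end{definition}

The time $t=\sigma_O$ is included, so a jump out of $O$ has to respect the clock. The definition involves only the uncontrolled process.

\begin{lemma}\label{lem:density}
Suppose that for each $x$ there is a $\sigma$-finite measure $m_x$ with $P_t(x,\cdot)\ll m_x$ for all $t>0$. Then $X$ has no local clock. This applies to every strong Feller process.
\end{lemma}
\begin{proof}
With a local clock, the disjoint sets $\{\theta=\theta(x)+t\}$ would have positive $m_x$-measure for all small $t>0$. This is impossible. In the strong Feller case take $m_x=\sum_{n,k}2^{-n-k}P_{1/k}(x_n,\cdot)$ with $(x_n)$ dense in $E$. If $m_x(A)=0$, then each $P_{1/k}\ind{A}$ vanishes identically by continuity. Hence so does $P_t\ind{A}$ for every $t>0$.
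\end{proof}

Let $\eh$ be the set of locally uniform limits on $\er\times E$ of the functions
\[
W_n(s,x)=v_{t_n+s}(x)-v_{t_n}(z)-\lambda s,\qquad t_n\to\infty .
\]
By Lemmas \ref{lem:rel} and \ref{lem:equi}, every such sequence has a convergent subsequence, and $\eh$ is compact. It is invariant under the shifts $W^t(s,x)=W(s-t,x)-W(-t,z)$, $t\in\er$. By \eqref{size}, Lemma \ref{lem:rel} and \eqref{rough}, every $W\in\eh$ satisfies
\begin{equation}\label{Wbounds}
|W(s,x)|\le C\big(H(|s|)+\ell(x)\big),\qquad|W(s+t,x)-W(t,x)|\le C(1+|s|).
\end{equation}
The $W_n$ obey the same bounds where they are defined. The operator $M$ acts in the variable $x$, and $W\ge MW$. Put
\[
\tau_W=\inf\{t\ge0:W(-t,X_t)=MW(-t,X_t)\}.
\]

\begin{lemma}\label{lem:limit}
For $W\in\eh$ and $x\in E$, the process $Z^W_t=F_t-\lambda t+W(-t,X_t)$ is a $\prob^x$-supermartingale, and $Z^W_{t\wedge\tau_W}$ is a martingale.
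\end{lemma}
\begin{proof}
For a stopping time $\sigma\le T$ we have $\ell(X_\sigma)\le\ee^x\{T+D_T\,|\,\ef_\sigma\}$. So the variables $Z^W_\sigma$, $\sigma\le T$, are uniformly integrable, and $Z^{W_n}_\sigma\to Z^W_\sigma$ in $L^1$. The supermartingale property passes to the limit.

Let $O_m$ be relatively compact open sets increasing to $E$, and let
\[
\sigma_m=m\wedge\sigma_{O_m}\wedge\inf\{t:(W-MW)(-t,X_t)\le1/m\}.
\]
For fixed $m$ and large $n$ we have $W_n>MW_n$ along the path before $\sigma_m$. Lemma \ref{lem:dp} and the limit $n\to\infty$ give $\ee^x\{Z^W_{t\wedge\sigma_m}\}=W(0,x)$. Paths are relatively compact on bounded time intervals and $X$ is quasi-left continuous, so $\sigma_m\uparrow\tau_W$ and $Z^W_{t\wedge\sigma_m}\to Z^W_{t\wedge\tau_W}$ a.s. The supermartingale $Z^W_{t\wedge\tau_W}$ therefore has constant expectation.
\end{proof}

For $s\in\er$ define a bounded continuous function on $\eh\times E$ by
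\[
\Delta_s(W,x)=W(s,x)-W(0,x).
\]
Call $\xi\in U$ an \emph{optimal target} for $(W,x)$ if $W(0,x)=c(x,\xi)+W(0,\xi)$. One exists exactly when $W(0,x)=MW(0,x)$.

\begin{lemma}\label{lem:min}
Let $(W,x)\in\eh\times E$, $s\in\er$ and $\tau=\tau_W$.
\begin{enumerate}
\item If $\xi$ is an optimal target for $(W,x)$, then $\Delta_s(W,x)\ge MW(s,x)-MW(0,x)\ge\Delta_s(W,\xi)$.
\item The process $\Delta_s(W^{t\wedge\tau},X_{t\wedge\tau})$ is a bounded right-continuous $\prob^x$-supermartingale.
\item $\Delta_s(W,x)\ge\ee^x\{\ind{\tau<\infty}\Delta_s(W^\tau,X_\tau)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion 1 follows from $W(s,x)\ge MW(s,x)\ge c(x,\xi)+W(s,\xi)$, with equalities at $s=0$. For assertion 2, apply Lemma \ref{lem:limit} to $W^{-s}$ and to $W$, and subtract.

For assertion 3, put $\phi_t(y)=W(s-t,y)-W(-t,y)$. On $A=\{\tau=\infty\}$ the supermartingale equals $\phi_t(X_t)$, and it converges to some $\zeta$. It suffices to show that $\ee^x\{\ind{A}\zeta\}=0$. By \eqref{mixing}, this expectation is the limit of $\prob^x\{A\}\mu(\phi_t)$. By \eqref{Wbounds}, $W(t,y)=o(|t|)$ for each $y$, so
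\[
\frac1T\int_0^T\phi_t(y)dt=\frac1T\Big(\int_0^sW(t,y)dt-\int_{-T}^{s-T}W(t,y)dt\Big)\to0 .
\]
The $\phi_t$ are uniformly bounded. Hence the Ces\`aro means of $\mu(\phi_t)$ tend to zero, and the limit vanishes.
\end{proof}

Call a closed set $\ea\subseteq\eh\times E$ \emph{stable} if every $(W,x)\in\ea$ has the following two properties:
\begin{itemize}
\item $\prob^x$-a.s., $\tau_W<\infty$ and $(W^t,X_t)\in\ea$ for all $t\le\tau_W$;
\item $(W,\xi)\in\ea$ for every optimal target $\xi$.
\end{itemize}
A non-empty stable set meets the compact set $\eh\times U$.

\begin{lemma}\label{lem:stable}
Suppose that some $W\in\eh$ depends on the time variable. Then there are a non-empty stable set $\ea$ and a non-constant continuous function $\psi$, with $\psi(s)=o(|s|)$ as $|s|\to\infty$, such that $\Delta_s=\psi(s)$ on $\ea$ for every $s\in\er$.
\end{lemma}
\begin{proof}
By shift invariance there is $s_1\in\er$ with $m:=\inf_{\eh\times E}\Delta_{s_1}<0$. Assertions 1 and 3 of Lemma \ref{lem:min} give
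\[
\Delta_{s_1}(W,x)\ge\prob^x\{\tau_W<\infty\}\min_{\eh\times U}\Delta_{s_1}.
\]
So the infimum is attained on $\eh\times U$, and $\tau_W<\infty$ a.s.\ from every point of $\ea_1=\{\Delta_{s_1}=m\}$. A right-continuous supermartingale that starts at its lower bound stays there. By assertions 1 and 2, the set $\ea_1$ is therefore stable.

Enumerate the rationals as $s_2,s_3,\dots$. Suppose that $\ea_{n-1}$ is non-empty and stable, and let $m_n$ be the minimum of $\Delta_{s_n}$ on $\ea_{n-1}\cap(\eh\times U)$. By Lemma \ref{lem:min} and stability, $\Delta_{s_n}\ge m_n$ on all of $\ea_{n-1}$. As before, $\ea_n=\ea_{n-1}\cap\{\Delta_{s_n}=m_n\}$ is non-empty and stable.

The set $\ea=\bigcap_n\ea_n$ is stable, and it is non-empty by compactness of $\eh\times U$. On $\ea$ the function $\Delta_s$ equals a constant $\psi(s)$ for rational $s$, and by continuity for all $s$. We have $\psi(0)=0>\psi(s_1)$. The growth bound follows from \eqref{Wbounds}.
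\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (B) and that $X$ has no local clock.
\begin{enumerate}
\item As $T\to\infty$, $v_{T+s}(x)-v_T(x)\to\lambda s$ locally uniformly in $(s,x)$.
\item The family $v_T-v_T(z)$ is relatively compact for locally uniform convergence. Each of its limit points $w$ as $T\to\infty$ satisfies $w\ge Mw$, and $F_t-\lambda t+w(X_t)$ is a supermartingale which is a martingale until $X$ enters $\{w=Mw\}$.
\item If $\int_0^\infty t\,h(t)dt<\infty$, then $v_T-\lambda T$ converges locally uniformly to a continuous function $w$ with the properties in assertion 2.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that no element of $\eh$ depends on time. Suppose otherwise, and take $\ea$ and $\psi$ from Lemma \ref{lem:stable}. Choose $(W,x)\in\ea\cap(\eh\times U)$ with $W(0,x)$ maximal. An optimal target $\xi$ would satisfy $(W,\xi)\in\ea$ and $W(0,\xi)\ge W(0,x)+c_0$. So there is none, and $W(0,x)>MW(0,x)$.

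By stability, $\prob^x$-a.s.\ we have $W(s-t,X_t)-W(-t,X_t)=\psi(s)$ for all $s\in\er$ and $t\le\tau_W$. Put $\psi_t=\psi(t+\cdot)-\psi(t)$. Then
\begin{equation}\label{phase}
W(\cdot,X_t)-W(0,X_t)=\psi_t,\qquad t\le\tau_W .
\end{equation}
If $\psi_t=\psi_{t+p}$, then $\psi(p+\cdot)-\psi$ is constant. The constant is zero because $\psi(s)=o(|s|)$. A non-constant continuous function does not have arbitrarily small periods. Hence, for small $\delta>0$, the map $t\mapsto\psi_t$ is a homeomorphism of $[0,\delta]$ onto a compact subset of the metrisable space $C(\er)$. We take $\delta$ so small that also $W>MW$ on $[-\delta,0]\times O'$ for an open set $O'\ni x$.

By Tietze's theorem there is a continuous $\Lambda:C(\er)\to\er$ with $\Lambda(\psi_t)=t$ for $t\in[0,\delta]$. Define
\[
\theta(y)=\Lambda\big(W(\cdot,y)-W(0,y)\big),\qquad O=O'\cap\{\theta<\delta\}.
\]
The function $\theta$ is continuous, and \eqref{phase} gives $\theta(X_t)=t$ for $t\le\tau_W\wedge\delta$. At time $\tau_W\wedge\delta$ the process is outside $O$. Indeed, it is outside $O'$ if $\tau_W\le\delta$, and otherwise $\theta(X_\delta)=\delta$. So $\sigma_O\le\tau_W\wedge\delta$, and $(x,O,\theta)$ is a local clock. This is a contradiction.

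Assertion 1 now follows by compactness, and assertion 2 from Lemmas \ref{lem:equi} and \ref{lem:limit}. If $H$ is bounded, assertion 1 shows that the almost periodic function $\Phi(s+\cdot,x)-\Phi(\cdot,x)$ vanishes at infinity. It is therefore zero, so $\Phi$ does not depend on time. This proves assertion 3.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, suppose that $\lambda>\mu(f)$. Then every function $w$ in that theorem solves \eqref{bellman}, with the supremum taken over integrable stopping times.
\end{cor}
\begin{proof}
By \eqref{ui} the variables $w(X_T)$, $T\ge0$, are uniformly integrable, and $Mw$ is bounded from above. For integrable $\tau$, optional sampling at $\tau\wedge T$ and the limit $T\to\infty$ give the inequality ``$\ge$'' in \eqref{bellman}.

Let $\tau_w$ be the entrance time of $\{w=Mw\}$. Divide the martingale identity at $\tau_w\wedge T$ by $T$ and use \eqref{mixing}. This gives $0\le(\mu(f)-\lambda)\prob^x\{\tau_w=\infty\}$, so $\tau_w<\infty$ a.s. The time $\sigma=\tau_w\wedge(T+D_T)$ is integrable, and optional sampling as above gives $w(x)=\ee^x\{F_\sigma-\lambda\sigma+w(X_\sigma)\}$. Since $(w-Mw)(X_\sigma)\le C\ind{\tau_w>T}$, letting $T\to\infty$ gives equality in \eqref{bellman}.
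\end{proof}

When a local clock is present, Lemma \ref{lem:stable} still restricts the oscillation for separated costs.

\begin{theorem}\label{thm:sep}
Under the assumptions of Theorem \ref{thm:ap}, let $c(x,\xi)=d(x)+e(\xi)$. Then there is $p>0$ such that $\Phi(t+p,x)=\Phi(t,x)$ for all $t$ and $x$.
\end{theorem}
\begin{proof}
If no element of $\eh$ depends on time, then $\Phi$ is constant in time, as in the proof of Theorem \ref{thm:main}. Otherwise take $\ea$ and $\psi$ from Lemma \ref{lem:stable}. Here $MW(s,x)=d(x)+m_W(s)$, where $m_W(s)=\max_U(W(s,\cdot)+e)$. If $(W,x)\in\ea$ has an optimal target, assertion 1 of Lemma \ref{lem:min} gives
\begin{equation}\label{mW}
m_W(\cdot)-m_W(0)=\psi .
\end{equation}
Such a pair $(W,x)$ exists by stability. Move from it to successive optimal targets. Each move raises $W(0,\cdot)$ by at least $c_0$, so we reach a pair $(W,x')\in\ea$ with no optimal target. Follow a typical path from $x'$ up to time $p=\tau_W\in(0,\infty)$. The pair $(W^p,X_p)\in\ea$ has an optimal target, so \eqref{mW} holds for $W^p$ too. Thus $m_W(\cdot-p)-m_W$ is constant, and it is zero by sublinear growth.

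Let $W'$ be any shift of $W$. Since $MW'$ has period $p$, we have $\Delta_{\pm p}(W',y)\ge0$ wherever $W'(0,y)=MW'(0,y)$. By assertion 3 of Lemma \ref{lem:min}, this inequality holds for all $y$. Hence $W$ has period $p$. Finally, for each $x$, $W(\cdot,x)$ is up to a constant a uniform limit of translates of the almost periodic function $\Phi(\cdot,x)$. So $\Phi(\cdot,x)$ has period $p$.
\end{proof}

\section{Necessity of the assumptions}

We first show that the order in Theorem \ref{thm:size} cannot be improved. In particular, the moment condition in Theorems \ref{thm:ap} and \ref{thm:main} cannot be dropped.

\begin{prop}\label{prop:rate}
Let $h$ be continuous, positive, non-increasing and integrable, with $h(0)=1$ and $\sup_th(t)/h(2t)<\infty$. There are a process satisfying (A1) and (A2) with rate $h$, and data with $U=\{z\}$, constant $c$ and $g=0$, such that for some $\eta>0$
\[
v_T(z)\le\lambda T-\eta H(T)+C,\qquad T\ge0 .
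\]
There is also such an example without a local clock.
\end{prop}
\begin{proof}
Let $E=\{z\}\cup[0,\infty)$ with $z$ isolated. At rate one the process jumps from $z$ to a height $\zeta$ with $\prob\{\zeta>t\}=h(t)$. On $[0,\infty)$ it descends at unit speed and is absorbed at $0$. Then (A1) holds. So does (A2) with $\mu=\delta_0$, since $\ind{t<x}\le h(t)/h(x)$ and $\prob^z\{X_t\ne0\}\le e^{-t/2}+h(t/2)\le Ch(t)$.

Put $f(z)=0$ and $f(x)=x\wedge1$. For $\lambda\in(0,1)$ let $w(x)=\int_0^x(f(y)-\lambda)^+dy$. Choose $\lambda$ so small that $c_0:=\ee\{w(\zeta)\}-\lambda>0$, and set $w(z)=c_0$ and $c\equiv-c_0$. For a strategy with an integrable number of impulses in $[0,T]$, Dynkin's formula gives
\begin{equation}\label{deficit}
Q:=\lambda T+c_0-\ee^z\{R_T\}=\ee^z\Big\{w(Y_T)+\sum_{i\ge1}\ind{\tau_i\le T}\,w(Y_{\tau_i-})+\int_0^T\ind{Y_s\ne z}(\lambda-f(Y_s))^+ds\Big\}.
\end{equation}
Let $\rho(t)=\ee\{w((\zeta-t)^+)\}$. It decreases to zero, and $\rho(t)\ge(1-\lambda)\int_{t+1}^\infty h(s)ds$. We always have $Q\ge0$. Shifting on entry to $[0,\lambda]$ gives $Q\le c_0+\int_0^T\rho(t)dt=o(T)$. So $\lambda$ is the optimal average reward.

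For any strategy put $\pi(s)=\prob^z\{Y_s=z\}$ and $\iota(s)=\prob^z\{Y_s=0\}$. A descent that starts from $\zeta$ at time $s$ ends, by an impulse or at time $T$, at height at least $(\zeta-T+s)^+$. Hence
\begin{equation}\label{twobounds}
Q\ge\int_0^T\big(\pi(s)\rho(T-s)+\lambda\iota(s)\big)ds,\qquad 1\le\pi(s)+\iota(s)+\int_0^s\pi(t)h(s-t)dt .
\end{equation}
Choose $L$ with $\int_L^\infty h(t)dt\le1/2$. Then $1/2\le\pi(s)+\iota(s)+\int_{(s-L)^+}^s\pi(t)dt$. Multiply by $\rho(T-s+L)$ and integrate over $[0,T]$. Since $\rho$ decreases,
\[
\frac12\int_L^{T+L}\rho(t)dt\le(1+L)\int_0^T\pi(s)\rho(T-s)ds+\rho(0)\int_0^T\iota(s)ds\le CQ .
\]
The left-hand side is at least $\frac12(1-\lambda)H(T)-C$, which proves the bound.

To remove the clock, take $E=\{z\}\cup\{0,1,2,\dots\}$. Let the process jump from $z$ to $\lceil\zeta\rceil$ and from $n\ge1$ to $n-1$, both at rate one. By Lemma \ref{lem:density} there is no local clock. By Poisson tail bounds, the duration of an uninterrupted descent from $\lceil\zeta\rceil$ has a tail $\tilde h$ with $h/C\le\tilde h\le Ch$, and (A1) and (A2) hold with rate $h$. Put $f(n)=n\wedge1$ and $w(n)=(1-\lambda)n$, and define $c_0$, $w(z)$ and $c$ as before. Then \eqref{deficit} and \eqref{twobounds} hold with $\tilde h$ in place of $h$ and with $\rho(t)=(1-\lambda)\int_t^\infty\tilde h(s)ds$. Here $\rho(t)$ is the mean of $w$ after an uninterrupted descent of duration $t$. The rest of the argument is unchanged.
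\end{proof}

The remaining examples use a cost that charges for changing the phase of a given oscillation. Let $U$ be compact, and let $q$ be in the domain of $\el$ with $q\ge1$ on $U$. Let $x\mapsto\Psi(\cdot,x)$ be a bounded continuous map from $E$ to $C_b(\er)$ whose range on $U$ equals its range on $E$. For a continuous function $d\le0$ put
\begin{equation}\label{cost}
c(x,\xi)=d(x)-q(\xi)-\|\Psi(\cdot,x)-\Psi(\cdot,\xi)\| .
\end{equation}
Then $c\le-1$, the triangle inequality holds, and
\begin{equation}\label{Mphase}
M\big(q+\Psi(t,\cdot)\big)=d+\Psi(t,\cdot).
\end{equation}

\begin{lemma}\label{lem:realise}
Let $k$ be bounded and continuous. Suppose that, for every $T$ and every initial point, $\Psi(T-t,X_t)-\int_0^tk(X_s)ds$ is a supermartingale which is a martingale until $X$ enters $\{q\le0\}$. Take the cost \eqref{cost} with $d=q\wedge0$, and take $f=-\el q-k$ and $g=q+\Psi(0,\cdot)$. Then $v_T=q+\Psi(T,\cdot)$.
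\end{lemma}
\begin{proof}
By \eqref{Mphase}, the function $u=q+\Psi$ satisfies $u\ge Mu$, with equality on $\{q\le0\}$. Apply (V1), and apply (V2) to the rule that shifts to a maximiser on entering $\{q\le0\}$.
\end{proof}

\begin{prop}\label{prop:univ}
For every almost periodic $\psi:\er\to\er$ there are a uniformly geometrically ergodic Feller process on a compact space, data satisfying (B) and a point $x$ such that $v_T(x)=\psi(T)$ for all $T\ge0$.
\end{prop}
\begin{proof}
Let $\mathbb G$ be the closure of the translates of $\psi$ in $C_b(\er)$, and let $E=\mathbb G\times[0,2]$. The process follows the flow $(\gamma,y)\mapsto(\gamma(t+\cdot),2-(2-y)e^{-t})$ and jumps to $x_*=(\psi,0)$ at rate $(y-1)^+$. From any initial point, the first jump time has density at least $e^{-2}/4$ on $[1,2]$. Hence $P_2(x,\cdot)\ge\frac14e^{-2}\int_0^1P_s(x_*,\cdot)ds$, which is Doeblin's condition.

Take $U=\mathbb G\times\{0\}$, $q=1-y$, $\Psi(t,(\gamma,y))=\gamma(t)$ and $k=2\|\psi\|(y-1)^+$. The process $\Psi(T-t,X_t)$ is constant between jumps, and no jump occurs while $y\le1$. Lemma \ref{lem:realise} gives the claim at $x=(\psi,1)$.
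\end{proof}

\begin{theorem}\label{thm:converse}
Assume (A1), (A2) and that $X$ has continuous paths. The following are equivalent:
\begin{enumerate}
\item $X$ has no local clock;
\item for all data satisfying (B), $v_{T+s}(x)-v_T(x)\to\lambda s$ for all $s$ and $x$.
\end{enumerate}
If $\int_0^\infty t\,h(t)dt<\infty$, they are also equivalent to convergence of $v_T(x)-\lambda T$ for all data and all $x$.
\end{theorem}
\begin{proof}
In view of Theorem \ref{thm:main}, it suffices to start from a local clock $(x_0,O,\theta)$ with $\theta(x_0)=0$ and find data for which $v_T(x_0)$ is a constant plus $\cos\omega T$, with $\omega>0$.

\emph{The target set.} The continuous paths that satisfy $\theta(X_t)=\theta(X_0)+t$ for all $t<\sigma_O$ form a closed set, because $\sigma_O$ is lower semicontinuous. Let $S$ be the set of $x\in O$ for which this set has full $\prob^x$-measure. By weak continuity of $x\mapsto\prob^x$, the set $S$ is relatively closed in $O$. By the Markov property at rational times, a process started in $S$ stays in $S$ before $\sigma_O$.

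Let $U$ be the intersection of $S$ with a compact neighbourhood of $x_0$ contained in $O$. Following one path from $x_0$ shows that $\theta(U)\supseteq[0,2\pi/\omega]$ for some $\omega>0$. Thus $\Psi(t,x)=\cos\omega(t+\theta(x))$ has the range property required in \eqref{cost}. From any point of $U$, the process $\Psi(T-t,X_t)$ is constant for $t\le\sigma_O$.

\emph{The data.} The domain of the generator is dense in $\mathcal C_0$. So there is $q$ in the domain of $\el$ with $q\ge1$ on $U$ and $q\le-3$ outside $O$. For $|a|\le1$ let $\kappa_a(y)=\min(y+a,2y+2)$. Take the cost \eqref{cost} with $d=2(q\wedge0)$, and put
\[
f=-\el q-|\el q|\,(q^-\wedge1),\qquad u(t,x)=\kappa_{\Psi(t,x)}(q(x)),\qquad g=u(0,\cdot).
\]
We have $u=q+\Psi$ on $\{q\ge0\}$, and $u=\kappa_1(q)$ outside $O$. By \eqref{Mphase}, $Mu=d+\Psi\le u$, with equality on $\{q=0\}$. In particular (B) holds.

The function $\kappa_a$ is concave. Its left derivative is $1$ or $2$, and equals $2$ only at points $y\le-1$. Hence $f\le-\kappa_a'(q)\el q$. By the It\^o-Tanaka formula,
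\begin{equation}\label{tanaka}
F_t+\kappa_a(q(X_t))\quad\text{is a supermartingale for each }a\in[-1,1].
\end{equation}

\emph{Upper bound.} We have $\kappa_1(q)\ge M\kappa_1(q)$ and $\kappa_1(q)\ge g$. By (V1), $v_t\le\kappa_1(q)$. So $v\le u$ outside $O$.

We show by induction that the functions $v^n$ from the proof of Lemma \ref{lem:dp} satisfy $v^n\le u$ on $U$. Let $x\in U$. Let $\tau\le T$ be the optimal stopping time for $v^n_T(x)$, with $\tau=T$ if $n=0$, and put $\sigma=\tau\wedge\sigma_O$. At the point $(T-\sigma,X_\sigma)$ we have $v^n\le u$. Indeed, either $\sigma=T$, or $X_\sigma\notin O$, or $v^n=Mv^{n-1}\le Mu\le u$ there. By \eqref{tanaka} with $a=\Psi(T,x)$,
\[
v^n_T(x)\le\ee^x\{F_\sigma+u(T-\sigma,X_\sigma)\}=\ee^x\{F_\sigma+\kappa_a(q(X_\sigma))\}\le u(T,x).
\]

\emph{Lower bound.} Starting in $U$, wait until $q(X_t)=0$, shift to a maximiser in $Mu$, and repeat. Paths are continuous, so the process stays in $\{q\ge0\}\subseteq O$, where $f=-\el q$. By (V2), $v\ge u$ on $U$.

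Thus $v_T(x_0)=q(x_0)+\cos\omega T$, and $\lambda=0$.
\end{proof}

For instance, a diffusion with smooth coefficients has a local clock if its noise vanishes on an open set where its drift does not. Mixing elsewhere in the state space, however fast, does not prevent the oscillation.

We now turn to the Ornstein-Uhlenbeck process with L\'evy noise, a motivating example in \cite{PS17}. Its exponential ergodicity is known, see \cite{Kulik}; we include the short argument.

\begin{prop}\label{prop:ou}
Let $dX_t=-X_tdt+dL_t$ on $\er$, where $L$ is a non-deterministic L\'evy process whose L\'evy measure $\nu$ has bounded support. Then $v_T-\lambda T$ converges for all data satisfying (B) if and only if $L$ has a Gaussian part or $\nu$ has infinite support.
\end{prop}
\begin{proof}
Assumption (A1) follows from $X_t=e^{-t}x+\int_0^te^{s-t}dL_s$. We check (A2) with an exponential rate. This is immediate if there is a Gaussian part. Otherwise fix $\eta>0$ with $\nu\{|y|\ge\eta\}>0$. Outside an event of exponentially small probability, one of the last $\lfloor t/2\rfloor$ unit intervals before $t$ contains exactly one jump of size $|y|\ge\eta$. Take the latest such interval and condition on everything except the position of this jump within it. Then $X_t=e^{-t}x+\mathrm{const}+ye^{-j}e^{-\zeta}$, with $j\le t/2$ and $\zeta$ uniform on $[0,1]$. The density of $e^{-\zeta}$ has bounded variation. So replacing $x$ with $x'$ changes the conditional law by at most $Ce^{-t/2}|x-x'|$. Integrating $x'$ against the invariant law, which has a finite mean, gives (A2).

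If $L$ has a Gaussian part or $\nu$ is infinite, the transition laws are absolutely continuous; in the second case, condition as above on all but the position of one jump. Lemma \ref{lem:density} and Theorem \ref{thm:main} then apply. In the remaining case $L$ is a drift $bt$ plus a compound Poisson process. Before its first jump, $X$ follows $\chi_t=b+(x-b)e^{-t}$.

Suppose that $\nu$ has infinite support and that $(x,O,\theta)$ is a local clock. Then $x\ne b$. By considering the first jump and using continuity of $\theta$, we find $\delta>0$ such that $\theta(\chi_t+y)=\theta(x)+t$ for all $t\in[0,\delta]$ and $y\in\operatorname{supp}\nu$. The support contains arbitrarily close pairs of points. So $\chi_t+y=\chi_0+y'$ for some $t\in(0,\delta]$ and $y,y'\in\operatorname{supp}\nu$, which is a contradiction. Theorem \ref{thm:main} applies again.

Finally let the support be finite. Take a bounded open interval $O$ with $b\notin\bar O$, so short that $\bar O$ and the sets $\bar O+y$, $y\in\operatorname{supp}\nu$, are disjoint. Choose $\theta\in C_c^\infty(\er)$ with $\theta(x+y)=\theta(x)=-\log|x-b|$ for $x\in O$ and $y\in\operatorname{supp}\nu$. Let $U\subset O$ be a non-degenerate compact interval, and choose $\omega$ such that $\omega\theta(U)$ has length $2\pi$. Then $\varphi=e^{i\omega\theta}$ satisfies $\el\varphi=i\omega\varphi$ on $O$. Take $q\in C_c^\infty(O)$ equal to $1$ on $U$, $\Psi(t,x)=\cos\omega(t+\theta(x))$ and $k=|\el\varphi-i\omega\varphi|$. Lemma \ref{lem:realise} gives $v_T=q+\cos\omega(T+\theta)$, which does not converge.
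\end{proof}

\begin{remark}
The oscillation in Theorem \ref{thm:converse} and Proposition \ref{prop:ou} can be obtained with terminal reward zero. In both constructions $c\le-1$ and $g$ is a constant plus an element of $\mathcal C_0$. Choose a small $\eta>0$ and $\tilde g$ in the domain of $\el$ with $\|\tilde g-(1-\eta)g\|\le\eta/4$ and $\|\tilde g-g\|\le1/2$. Put $\tilde f=f+\el\tilde g$ and $\tilde c(x,\xi)=c(x,\xi)+\tilde g(\xi)-\tilde g(x)$. Since $g\ge Mg$, we have $\tilde c\le-\eta/2$. By Dynkin's formula, the value for $(U,\tilde f,\tilde c,0)$ equals the value for $(U,f,c,\tilde g)$ minus $\tilde g$. It therefore lies within $1/2$ of $v_T-\tilde g$, which oscillates with amplitude one.
\end{remark}

\end{document}
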